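# Margin, learning curve and the regimes of stochastic gradient descent in infinitely wide ReLU networks

Claude

*Autonomous unpublished manuscript*

**Significance.** Beyond a critical batch size, stochastic gradient descent is no longer governed by the ratio of learning rate to batch size. This threshold has been linked to the difficulty of the task through solvable data models. We study infinitely wide ReLU classifiers trained with the hinge loss, and obtain exponents whose error vanishes at large input dimension. At small batch, we determine how far the weights move for arbitrary labels. For two classes of tasks, we express the critical batch size through the learning curve. It is largest at intermediate difficulty.

**Abstract.** We study multi-pass stochastic gradient descent (SGD) with learning rate $\eta$, batch size $B$ and temperature $T=\eta/B$, run until the hinge loss with margin $\kappa$ vanishes on $P$ examples. The model is a deep ReLU network in the infinite-width kernel regime. The inputs are independent points on the sphere of $\mathbb R^d$, with a bounded or mildly singular density. All estimates hold with high probability as $P\to\infty$, up to factors $P^{O(1/d)}$. We prove that, for *every labelling* of the inputs, small-batch SGD ends with a weight change $(\kappa+T)R$, where $1/R$ is the maximal margin. In particular, Novikoff's mistake bound is attained by every labelling, up to these factors. For independent examples, $R^2$ is the area under the squared-hinge learning curve of the maximal-margin classifier. We then locate the batch size $B^*$ at which the largest weight change stops being set by $T$. We do so for two classes of tasks, which include smooth boundaries with a power-law density and all tasks with label noise. If the learning curve decays as $P^{-\beta}$ with $0\le\beta<1$, then $B^*$ grows with exponent $\min\{\beta,(1-\beta)/2\}$. Hard tasks display a fourth regime, governed by neither the margin, the temperature nor the first step.

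---

The learning rate and the batch size of SGD often act only through the temperature $T=\eta/B$. Sclocchi and Wyart (1) asked where this description ends for a classifier trained to zero hinge loss. They considered a linear teacher and student, with a data density $|x_1|^\chi$ near the decision boundary. They argued that the final weights are set by the margin $\kappa$, by the temperature, or by the first step. The last two regimes meet at $B^*\sim P^{1/(1+\chi)}$. They observed a similar diagram in deep networks.

Their argument follows two order parameters, in a model with far fewer weights than data. It also extrapolates a fresh-sample approximation to the end of training. An overparametrized network learning a general task has no such order parameters, and it memorizes its data. Three questions therefore remain. *(i)* Does SGD noise inflate the weights for all tasks, and by how much? *(ii)* Which measurable property of a task replaces $\chi$? *(iii)* Is it always the first step that ends the noise-dominated regime?

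We address these questions for the hinge loss and for infinitely wide ReLU networks in the kernel regime (2). The inputs are independent and have a bounded or mildly singular density on the sphere. We let $P\to\infty$ at fixed $d$, and all relations below hold up to factors $P^{O(1/d)}$.

*Noise acts as a margin.* For every labelling, even one chosen after seeing the inputs, small-batch SGD moves the weights by $(\kappa+T)R$. Here $1/R$ is the maximal margin of the training set (Theorem 1). This answers *(i)*, and places the boundary with the gradient-descent regime at $T\approx\kappa$.

*The learning curve measures difficulty.* For every law of the labels given the inputs, $R^2$ is the cumulative squared-hinge test loss $\mathcal C(P)$ of the maximal-margin classifier (Theorem 2). This answers *(ii)*.

*Two mechanisms limit the batch size.* For the easy and hard tasks defined in Section 2, the largest weight change departs from its small-batch value at $B^*=\min\{\sqrt{\mathcal C},\,P/\mathcal C\}$ (Theorem 3). The first term is the first-step mechanism of ref. 1. The second term takes over on hard tasks, so the answer to *(iii)* is negative.

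### Related Works

*Noise in classification.* The growth of the weights with $T$ and $P$ was measured in ref. 3 and explained heuristically in refs. 1 and 3. The idea that the signal must outgrow a noise floor of order $T$ comes from these works. For online learning of a linear teacher, such a floor is studied in refs. 4 and 5. Dasgupta, Kalai and Monteleoni (6) obtained a lower bound for the perceptron on uniform inputs by comparing consecutive iterates. Multi-pass SGD on multi-index models has been characterized in a high-dimensional limit (7). These analyses use a specific model of the labels.

For general separable data, the classical results are upper bounds (8, 9), recently extended to large-step SGD on the cross-entropy (10). Our upper bound adapts the classical distance argument. Our main contribution is a matching lower bound at the end of training that assumes nothing about the labels.

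*Critical batch size.* Empirically, the critical batch size is related to gradient noise (11) and grows as the loss falls (12). It has been computed for interpolating least squares (13). Its growth with the data size is known for one-pass regression under source and capacity conditions (14, 15). Those works define it through computational or data efficiency. We follow ref. 1 and define it through the weights.

*Norms and learning curves.* Liang and Recht (16) related the norm of a minimum-norm interpolant to its sequential prediction errors. We use the analogue of their identity for the maximal margin. Paccolat, Spigler and Wyart (17) predicted by scaling arguments that the test-error exponent of support vector machines on a flat boundary tends to $1/3$ at large $d$. Corollary 4 is consistent with this value.

## 1. Noise-Dominated Regime

### A. Wide Network Model

The inputs $x^1,\dots,x^P$ are independent, with a law $\rho$ on the unit sphere of $\mathbb R^d$. We assume that, for some $a\in(0,1]$ with $ad\ge20$,

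$$\rho(E)\le C\,\mathrm{vol}(E)^a\quad\text{for all Borel sets }E. \tag{1}$$

A bounded density corresponds to $a=1$. The labels are $y^\mu=\pm1$.

The network is fully connected, has ReLU units and any fixed depth, and receives the input $(x,1)/\sqrt2$. Its output at initialization is subtracted, as in ref. 1. We work directly with its infinite-width kernel limit $f(w,x)=w\cdot\phi(x)$. Here $w$ is the weight change, an element of a Hilbert space $\mathcal H$. The normalized tangent kernel is $\Theta(x,x')=\phi(x)\cdot\phi(x')=\psi\big((1+x\cdot x')/2\big)$, where

$$\psi(u)=\sum_{j\ge0}\psi_ju^j,\qquad \psi_j\ge0,\qquad \psi(1)=1,\qquad \psi_0,\psi_1>0,\qquad \sum_{j\ge J}\psi_j\ge \frac{c}{\sqrt J}. \tag{2}$$

These properties are checked in SI Appendix 1. They are all that we use about the network.

Write $z_\mu=y^\mu\phi(x^\mu)$, and call $w\cdot z_\mu$ the margin of example $\mu$. Let $\eta>0$, $\kappa\ge0$ and $1\le B\le P$. At each step we draw $B$ independent uniform indices $\nu_1,\dots,\nu_B$ and set

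$$w^{t+1}=w^t+\frac\eta B\sum_{i=1}^B\mathbf 1\{w^t\cdot z_{\nu_i}\le\kappa\}\,z_{\nu_i},\qquad w^0=0. \tag{3}$$

Training ends at the first step $t^*$ at which all margins exceed $\kappa$. We study the final weight change $\|w^{t^*}\|$ and the largest one, $W=\max_t\|w^t\|$.

**Notation.** Let $Q=P^{1/(ad)}$. We write $X\lesssim Y$ if $X\le Q^{C_0}Y$ for large $P$, where $C_0$ is an absolute constant. We write $X\approx Y$ if also $Y\lesssim X$. Our proofs give a $C_0$ of a few hundred, so the results are informative only when $ad$ is large. The constants $c,C$ may depend on $d$, the kernel and the data law. "With high probability" means with probability tending to one as $P\to\infty$, uniformly in $\eta$, $\kappa$ and $B$.

### B. Weight Change for Arbitrary Labels

Three norms of the training set enter the result:

- $R$ is the least $\|u\|$ such that $u\cdot z_\mu\ge1$ for all $\mu$.
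- $R_N$ is the least $\|u\|$ such that $u\cdot z_\mu\ge1$ for all but at most $N$ indices.
- $U$ is the least $\|u\|$ such that $\sum_{\mu\in A}u\cdot z_\mu\ge|A|^2/P$ for every set of indices $A$.

One has $R_N\le R$ and $1\le U\le R$. The norm $U$ stays bounded if some classifier of bounded norm has positive margins that do not accumulate at zero faster than a uniform distribution.

**Theorem 1.** *Assume Eqs. 1 and 2. With high probability the inputs have the following property. For every labelling, training ends almost surely. With high probability over the batches, uniformly in the labelling,*

$$(\kappa+T)R+\frac\eta U\;\lesssim\;\|w^{t^*}\|\;\le\;W\;\lesssim\;(\kappa+T)R+\eta U. \tag{4}$$

*In the same sense, and uniformly in the choice of $N\in\{1,\dots,P\}$,*

$$W\gtrsim T\sqrt{BN/P}\;R_N. \tag{5}$$

For $B\le R/U$, a range that always contains $B=1$, the two sides of Eq. 4 match:

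$$\|w^{t^*}\|\approx W\approx(\kappa+T)R. \tag{6}$$

For $B=1$ and $\kappa=0$, Eq. 3 is the kernel perceptron. Its number of mistakes $M$ satisfies $\|w^{t^*}\|^2/\eta^2\le M\le R^2$ (9). Hence $M\approx R^2$ for every labelling, which is a converse to Novikoff's theorem.

The lower bound $TR$ cannot follow from geometry alone, because at $\kappa=0$ there are solutions of arbitrarily small norm. One must show that SGD misses all of them, although it has many attempts and is attracted toward them.

The proof, in SI Appendices 1–4, has three parts. First, duality shows that solutions of small norm nearly vanish on most support vectors, in the sense of the dual weights. They form what we call a thin set. Second, a step that samples from many unfitted examples is spread over many directions, whatever their labels, and rarely lands in a thin set. Third, steps that sample from few unfitted examples make too little progress to enter this set gradually. The same reasoning gives Eq. 5, since a step containing $k$ unfitted examples is spread over a distance $T\sqrt k$.

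### C. Relation to the Learning Curve

A *task* is a fixed law of $(x,y)$ whose input marginal satisfies Eq. 1. From now on, the examples are independent draws from a task. Let $u_j$ be the vector of least norm with margin at least 1 on the first $j$ examples, with $u_0=0$. Its learning curve and cumulative loss are

$$\mathcal L(j)=\mathbb E\Big[\big((1-yf(u_j,x))^+\big)^2\Big],\qquad \mathcal C(P)=\sum_{j<P}\mathcal L(j),$$

where $(x,y)$ is a fresh example.

**Theorem 2.** *For every task and every kernel satisfying Eq. 2, $R^2\approx\mathcal C(P)$ with high probability.*

The proof is in SI Appendix 5. If $\mathcal L(j)=j^{-\beta+o(1)}$ with $0\le\beta<1$, Eq. 6 becomes

$$\|w^{t^*}\|\approx(\kappa+T)\,P^{(1-\beta)/2}. \tag{7}$$

The exponent of the weights is thus fixed by the learning curve, without any model of the decision boundary.

## 2. Critical Batch Size $B^*$

### A. Easy and Hard Tasks

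We call a task *easy* if some $w^\star\in\mathcal H$ satisfies $\Pr[yf(w^\star,x)\le s]\le Cs$ for all $s\ge0$. No other regularity is required.

We call a task *hard*, with index $q\in[0,1]$, if the following two conditions hold for every $r\ge1$.

- **(H1)** Every $w$ with $\|w\|\le r$ has $\Pr[yf(w,x)<1]\ge c\,r^{-q}$.
- **(H2)** Some $w_r$ with $\|w_r\|\le r$ has $\mathbb E\big[((1-yf(w_r,x))^+)^2\big]\le C r^{-q}$, and $\Pr[yf(w_r,x)\le s]\le Cs\,r^{-q}$ for all $s\ge1$.

In words, the best margin error at norm $r$ decays as $r^{-q}$. It is attained without large violations and without an accumulation of margins just above 1.

**Theorem 3.** *Consider an easy or hard task and a kernel satisfying Eq. 2. Write $\mathcal C=\mathcal C(P)$ and set*

$$B^*=\min\big\{\sqrt{\mathcal C},\;P/\mathcal C\big\}.$$

*With high probability,*

$$\sqrt{\mathcal C}\,\Big[\kappa+T\Big(1+\frac B{B^*}\Big)^{1/2}\Big]\;\lesssim\;W\;\lesssim\;\sqrt{\mathcal C}\,\Big[\kappa+T\Big(1+\frac B{B^*}\Big)\Big]. \tag{8}$$

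*(a) For an easy task, $B^*\approx\sqrt{\mathcal C}\lesssim P^{1/3}$ and $\|w^{t^*}\|\approx W\approx(\kappa+T)\sqrt{\mathcal C}+\eta$.*

*(b) For a hard task, $\mathcal C\approx P^{2/(2+q)}$ and $B^*\approx P/\mathcal C\approx P^{q/(2+q)}$.*

The proof is in SI Appendix 6. At fixed $T\ge\kappa$, Eq. 8 shows that $W$ keeps its small-batch value up to $B^*$ and grows as a power of $B$ beyond it. If $\mathcal L(j)=j^{-\beta+o(1)}$ with $0\le\beta<1$, then

$$B^*\approx P^\gamma,\qquad \gamma=\min\Big\{\beta,\;\frac{1-\beta}2\Big\}. \tag{9}$$

Within these two classes, $\gamma$ is not monotone in the difficulty of the task. Its maximum is $1/3$, reached at $\beta=1/3$.

### B. A Fourth Regime

Easy tasks have the three regimes of ref. 1, one for each term of $\kappa\sqrt{\mathcal C}+T\sqrt{\mathcal C}+\eta$.

Now take a hard task with $q<1$, and let $T\ge\kappa$. The lower bound in Eq. 8 exceeds all three terms when

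$$P/\mathcal C\ll B\ll\mathcal C^2/P.$$

Here $\ll$ denotes a ratio above a sufficiently large absolute power of $Q$. The window is nonempty when $ad$ is large.

The mechanism can be read from Eq. 5. On a hard task, the network needs almost its full norm while a fraction $\mathcal C/P$ of the data is still unfitted. If $B\gg P/\mathcal C$, each batch at that stage contains many unfitted examples. Their updates add up before the network can respond to any of them, and the noise floor rises above $T$.

## 3. Examples and Comparison with Experiments

The data model of ref. 1 extends to curved boundaries as follows. Let $f^\star=f(w^\star,\cdot)$ be smooth on the sphere; any polynomial is of this form. Assume that its zero set is nonempty and that its gradient along the sphere does not vanish there. Let $y=\operatorname{sign}f^\star(x)$. Let the input density lie between two positive multiples of $|f^\star|^\chi$, with $\chi>-1$. We call this a *smooth boundary of exponent $\chi$*. It satisfies the bound in Eq. 1 with $a=\min\{1,1+\chi\}$.

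**Corollary 4.** *Assume Eqs. 1 and 2.*

*(a) A smooth boundary of exponent $\chi$ is easy if $\chi\ge0$, and hard with $q=1+\chi$ if $\chi\le0$. In both cases,*

$$\sqrt{\mathcal C}\approx P^{1/(3+\chi)},\qquad B^*\approx P^{\min\{1,\,1+\chi\}/(3+\chi)}.$$

*(b) Every task with positive Bayes error is hard with $q=0$. Hence $\mathcal C\approx P$ and $B^*\approx1$.*

The proof is in SI Appendix 7. These exponents differ from the perceptron value $1/(1+\chi)$ because the network can memorize the examples nearest to the boundary. Part (b) shows that any fixed amount of label noise removes the growth of $B^*$ with $P$, up to a factor $P^{O(1/d)}$.

A comparison with published measurements can only be indicative. Kernel classifiers have test-error exponents near $0.4$ on MNIST and $0.1$ on CIFAR10 (18). If these are taken as proxies for $\beta$, Eq. 7 gives weight exponents $0.3$ and $0.45$. The values fitted for lazily initialized networks are $0.3$–$0.4$ and $0.5$–$0.6$, with errors of about $0.2$ (3). Eq. 9 gives $\gamma=0.3$ and $0.1$, whereas ref. 1 reports $0.2$ and $0.4$. The CIFAR10 values disagree. Those runs leave the kernel regime, and our theorems do not cover them.

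## 4. Conclusion

For infinitely wide ReLU networks trained with the hinge loss, the temperature of small-batch SGD acts as a margin whatever the labels. The resulting weight change is determined by the learning curve. On easy and hard tasks, the learning curve also determines the critical batch size, through two competing mechanisms.

Several limits remain. The exponents carry an error $O(1/d)$ with a large constant. On hard tasks above $B^*$, the lower bound in Eq. 8 concerns the largest weight change rather than the final one, and the power of $B/B^*$ is only confined to $[1/2,1]$. For tasks that are neither easy nor hard, Theorems 1 and 2 apply but need not locate $B^*$. Finally, the proofs use a fixed kernel, and feature learning remains open.

## References

1. A. Sclocchi, M. Wyart, On the different regimes of stochastic gradient descent. *Proc. Natl. Acad. Sci. U.S.A.* 121 (2024); arXiv:2309.10688.
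2. A. Jacot, F. Gabriel, C. Hongler, Neural tangent kernel: Convergence and generalization in neural networks. *NeurIPS* (2018).
3. A. Sclocchi, M. Geiger, M. Wyart, Dissecting the effects of SGD noise in distinct regimes of deep learning. *ICML* (2023).
4. M. Biehl, P. Riegler, On-line learning with a perceptron. *Europhys. Lett.* 28 (1994).
5. M. Kühn, Y. Thelge, B. Rosenow, A boundary-layer mechanism for one-third scaling in online softmax classification. arXiv:2605.22341.
6. S. Dasgupta, A. T. Kalai, C. Monteleoni, Analysis of perceptron-based active learning. *J. Mach. Learn. Res.* 10 (2009).
7. Z. Fan, L. Wang, High-dimensional learning dynamics of multi-pass stochastic gradient descent in multi-index models. arXiv:2601.21093.
8. T. S. Motzkin, I. J. Schoenberg, The relaxation method for linear inequalities. *Can. J. Math.* 6 (1954).
9. A. B. J. Novikoff, On convergence proofs on perceptrons. *Proc. Symp. Math. Theory of Automata* (1962).
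10. K. Emmanouilidis, L. MacDonald, S. Tarmoun, R. Vidal, Convergence of large-stepsize SGD for the cross-entropy loss via stochastic Lyapunov stability. arXiv:2606.30930.
11. S. McCandlish et al., An empirical model of large-batch training. arXiv:1812.06162.
12. J. Kaplan et al., Scaling laws for neural language models. arXiv:2001.08361.
13. S. Ma, R. Bassily, M. Belkin, The power of interpolation. *ICML* (2018).
14. H. Zhang et al., How does critical batch size scale in pre-training? arXiv:2410.21676.
15. J.-N. Wang, Z. Huang, K. Li, Z. Wang, L. Wu, Momentum in large-batch training: Polyak enlarges the critical batch size, Nesterov improves data efficiency. arXiv:2609.02728.
16. T. Liang, B. Recht, Interpolating classifiers make few mistakes. arXiv:2101.11815.
17. J. Paccolat, S. Spigler, M. Wyart, How isotropic kernels perform on simple invariants. arXiv:2006.09754.
18. S. Spigler, M. Geiger, M. Wyart, Asymptotic learning curves of kernel methods. *J. Stat. Mech.* (2020).
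19. A. Bietti, J. Mairal, On the inductive bias of neural tangent kernels. *NeurIPS* (2019).
20. S. Oymak, M. Soltanolkotabi, Toward moderate overparameterization. *IEEE J. Sel. Areas Inf. Theory* 1 (2020).
21. C.-G. Esseen, On the Kolmogorov–Rogozin inequality for the concentration function. *Z. Wahrsch. Verw. Geb.* 5 (1966). See also T. Tao, V. Vu, *Additive Combinatorics* (2006), chap. 7.
22. M. Talagrand, Concentration of measure and isoperimetric inequalities in product spaces. *Publ. Math. IHÉS* 81 (1995).
23. H. E. Daniels, The statistical theory of the strength of bundles of threads. I. *Proc. R. Soc. A* 183 (1945).
24. N. Srebro, K. Sridharan, A. Tewari, Optimistic rates for learning with a smooth loss. arXiv:1009.3896.

---

# SI Appendix

Throughout, $P$ is large enough for $Q$ to exceed any fixed constant and any fixed power of $\log P$.

## 1. The kernel and general position

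### A. Verification of Eq. 2

Let $g_0(u)=\frac12+\frac1\pi\arcsin u$ and $g_1(u)=\frac1\pi+\int_0^ug_0$. For unit inputs with inner product $u$, the ReLU tangent kernel with $\ell$ hidden layers obeys the recursion (2, 19)

$$\Sigma_0=\Theta_0=u,\qquad \Sigma_\ell=g_1(\Sigma_{\ell-1}),\qquad \Theta_\ell=\Theta_{\ell-1}\,g_0(\Sigma_{\ell-1})+\Sigma_\ell .$$

All these power series have nonnegative coefficients. Coefficient by coefficient, $\Theta_\ell\ge2^{1-\ell}\big(\frac1\pi+ug_0(u)\big)$ for $\ell\ge1$. The odd coefficients of $\arcsin$ are of order $j^{-3/2}$. Hence $\psi=\Theta_\ell/\Theta_\ell(1)$ satisfies Eq. 2.

Eq. 2 also implies that every power of $x\cdot x'$ has a positive coefficient in $\Theta$. Every polynomial is therefore of the form $f(w,\cdot)$.

### B. General position

Set

$$n=\lfloor d/4\rfloor\ge d/5,\qquad m=2n\le d/2,\qquad \sigma=Q^{-3},\qquad \delta=Q^{-40}.$$

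A *probe* is an ordered $m$-tuple $\pi$ of indices whose inputs span a parallelepiped of $m$-dimensional volume at least $Q^{-9m}$. Write $\Psi_\pi(x)=(\Theta(x,x^\mu))_{\mu\in\pi}\in[0,1]^m$. Let $\lambda$ be the least eigenvalue of the matrix $\Theta(x^\mu,x^\nu)$.

**Lemma 1.** *With high probability:*

*(i) $\lambda\ge\sigma^2$.*

*(ii) Every set of $d$ indices contains a probe.*

*(iii) For every probe $\pi$ and every linear subspace of $\mathbb R^m$ of dimension at most $n$, fewer than $2d$ of the vectors $\Psi_\pi(x^\nu)$ lie within $\delta$ of that subspace.*

*Moreover, $\mathbb E[\lambda^{-1};\lambda<\sigma^2]\le P^{-2}$.*

*Proof.* For (i) we use the standard argument with entrywise powers (see, e.g., ref. 20). Let $\Delta$ be the least distance between two inputs. The matrix $u_{\mu\nu}=(1+x^\mu\cdot x^\nu)/2$ and its entrywise powers are positive semidefinite. Off the diagonal, $u_{\mu\nu}^j\le e^{-j\Delta^2/4}$. For $j\ge4\log(2P)/\Delta^2$, the $j$th power therefore has all its eigenvalues at least $1/2$. Eq. 2 gives $\lambda\ge c\Delta/\sqrt{\log P}$. In particular, $\lambda<\sigma^2$ forces $\Delta<Q^{-5}$.

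By Eq. 1, $\Pr[\Delta\le t]\le CP^2t^{a(d-1)}$. Since $a(d-1)-1\ge0.9\,ad$, integration gives

$$\mathbb E[\lambda^{-1};\lambda<\sigma^2]\le C\sqrt{\log P}\;P^{2-4.5}\le P^{-2}.$$

This proves the last claim, and also (i).

For (ii) and (iii) we use the following observation. Take at most $P$ independent, identically distributed vectors, an integer $j\le d/2$, and $t>0$. Suppose that, for each subspace of dimension at most $j$, such a vector lies within $d\cdot t$ of it with probability at most $P^{-4}$. Then, except with probability $P^{-d}$, no $d$ of the vectors lie within $t$ of a common subspace of dimension at most $j$.

To see this, suppose that $d$ of them do, and project them on the subspace. Among the projections, choose a basis of their span with maximal volume. By Cramer's rule, every projection has coefficients in $[-1,1]$ in this basis. All $d$ original vectors thus lie within $(j+1)t$ of the span of $j$ of them. For a given ordered $d$-tuple, with these $j$ vectors placed first, this has probability at most $P^{-4(d-j)}\le P^{-2d}$. There are at most $P^d$ tuples, which proves the observation.

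For (ii), apply it to the inputs with $j=m$ and $t=Q^{-9}$. The relevant neighborhood has spherical volume at most $Ct^{d/2}$, hence probability at most $CP^{-4.5}$. From any $d$ inputs we can then choose $m$ successively, each at distance more than $t$ from the span of the previous ones. They form a probe.

For (iii), fix a tuple $\pi$ and condition on its inputs, assuming that they form a probe. If $x$ is uniform on the sphere, its projection on their span has bounded density, because $m\le d-2$. The vector $(x\cdot x^\mu)_{\mu\in\pi}$ then has density at most $CQ^{9m}$. Since $\psi'\ge\psi_1$, so does $\Psi_\pi(x)$.

By Eq. 1, for $x\sim\rho$ the vector $\Psi_\pi(x)$ lies within $d\cdot\delta$ of a given $n$-dimensional subspace with probability at most $C(Q^{18}\delta)^{an}\le CP^{-22/5}$. Apply the observation to the indices outside $\pi$, with $j=n$ and $t=\delta$. Take a union bound over at most $P^m$ tuples. The probe itself adds at most $m<d$ indices. ∎

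### C. Two consequences

The Gram matrix of the $z_\mu$ has the same spectrum for all labellings. Assume (i).

*Adjusting margins.* For every $b\in\mathbb R^P$ there is a vector $u$ with

$$u\cdot z_\mu=b_\mu\ \text{ for all }\mu,\qquad \|u\|\le|b|/\sigma. \tag{S1}$$

In particular $R^2\le PQ^6\le P^{1.3}$.

*Dual weights.* Let $u_R$ attain $R$. The optimality conditions give $u_R=\sum_\mu\alpha_\mu z_\mu$, with $\alpha_\mu\ge0$ supported on the margins equal to 1. Hence $\sum_\mu\alpha_\mu=R^2$, and $p=\alpha/R^2$ is a probability distribution on the indices. It satisfies

$$\sum_\mu p_\mu z_\mu=\frac{u_R}{R^2},\qquad |p|\le\frac1{\sigma R},\qquad p(A)\le\frac{\sqrt{|A|}}{\sigma R}\ \text{ for every }A, \tag{S2}$$

where $|p|$ is the Euclidean norm.

In Sections 2–4, we fix inputs satisfying (i)–(iii) and an arbitrary labelling.

## 2. Upper bound and first step

Put $v^t=w^t/T$ and $K=\kappa/T$. The *active set* of $v$ is $A(v)=\{\mu:v\cdot z_\mu\le K\}$. A step from $v$, with $A=A(v)$, adds a sum $S_k$ of $k$ *updates* $z_\nu$. The number $k$ is binomial with parameters $B$ and $|A|/P$. Given $k$, the indices $\nu$ are independent and uniform in $A$.

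**Upper bound.** Let $u_U$ attain $U$, and set $u=(K+1)u_R+\frac B2u_U$. Since $v\cdot S_k\le Kk$, $u_R\cdot S_k\ge k$ and $\|S_k\|\le k$,

$$\|v+S_k-u\|^2-\|v-u\|^2\le-2k-B\,u_U\cdot S_k+k^2 .$$

Let $b=B|A|/P$. Then $\mathbb Ek=b$ and $\mathbb Ek^2\le b+b^2$. The definition of $U$ gives $\mathbb E[B\,u_U\cdot S_k]\ge b^2$. The right side therefore has mean at most $-b$.

If $M_t$ counts the updates made before step $t$, it follows that $\|v^t-u\|^2+M_t$ is a nonnegative supermartingale. So the total number of updates is almost surely finite. While $A$ is nonempty, each step contains an update with probability at least $1/P$. Hence training ends almost surely.

The maximal inequality gives $\sup_t\|v^t-u\|\le Q\|u\|$ with probability at least $1-Q^{-2}$. Since $T\|u\|\le(\kappa+T)R+\eta U/2$, the upper bound in Eq. 4 follows.

**Two simple lower bounds.** Write $v^*=v^{t^*}$. All its margins exceed $K$, so $\|w^{t^*}\|\ge\kappa R$.

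All margins of $u_U$ are positive. At least half of them are at least $1/2$, as one sees by applying the definition of $U$ to the set of the others. Every example is active at the first step. By Hoeffding's inequality, $v^1\cdot u_U\ge B/8$ except with probability $e^{-B/8}$. Later updates only increase this product.

For $B\ge Q$ we get $\|w^{t^*}\|\ge\eta/(8U)$ with high probability. For $B<Q$ we have $\eta/U\le QTR$, and the bound will follow from Section 4A.

## 3. SGD steps avoid thin sets

Call $\mathcal G\subset\mathcal H$ *$r$-thin* if, for any $2d$ of its elements (repetitions allowed), there are $d$ indices $\mu$ at which all these elements satisfy $|v\cdot z_\mu|\le r$.

**Lemma 2.** *Let $\mathcal G$ be $r$-thin, let $v\in\mathcal H$, and let $A$ be a nonempty set of indices. Let $S_k$ be a sum of $k\ge1$ independent vectors $z_\nu$, with $\nu$ uniform in $A$.*

*(a) If $r\le\delta/\sqrt d$, then $\Pr[v+S_k\in\mathcal G]\le2d/|A|$.*

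*(b) If $r\ge1$, $|A|\ge4d$ and $k\ge Q^{120}r^2$, then $\Pr[v+S_k\in\mathcal G]\le P^{-3}$.*

*Proof.* For a probe $\pi$, let $e_\pi(v)=(v\cdot\phi(x^\mu))_{\mu\in\pi}$. Then $e_\pi(z_\nu)=y^\nu\Psi_\pi(x^\nu)$. The distance to a linear subspace is unchanged by a sign. Hence Lemma 1(iii) applies to the vectors $e_\pi(z_\nu)$, whatever the labels.

(a) Condition on the first $k-1$ terms and absorb them into $v$. Suppose that $v+z_\nu\in\mathcal G$ for $2d$ indices $\nu$. Thinness and Lemma 1(ii) give a probe with $|e_\pi(v)+e_\pi(z_\nu)|\le r\sqrt m\le\delta$ for all of them. These $2d$ vectors $e_\pi(z_\nu)$ lie within $\delta$ of the span of $e_\pi(v)$. This contradicts Lemma 1(iii).

(b) Fix a probe $\pi$, and let $X=e_\pi(z_\nu)$ with $\nu$ uniform in $A$. Let $s_1\ge\dots\ge s_m$ be the eigenvalues of the covariance of $X$. Let $E$ be spanned by the mean of $X$ and the first $n-1$ eigenvectors. By Lemma 1(iii), $\mathrm{dist}(X,E)>\delta$ with probability at least $1/2$. Therefore

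$$\delta^2/2\le\mathbb E\,\mathrm{dist}(X,E)^2\le\sum_{i\ge n}s_i\le m\,s_n .$$

Let $Y\in\mathbb R^n$ be the projection of $X$ on the first $n$ eigenvectors, and let $Y'$ be an independent copy. For $|\xi|\le1/(2\sqrt m)$ we have $|\xi\cdot(Y-Y')|\le1$. Since $\cos t\le1-t^2/4$ on $[-1,1]$,

$$|\mathbb Ee^{i\xi\cdot Y}|^2=\mathbb E\cos\big(\xi\cdot(Y-Y')\big)\le\exp\Big(-\frac{\delta^2|\xi|^2}{4m}\Big).$$

Esseen's inequality (21) states that, for any random vector $Z\in\mathbb R^n$ and any $\varrho>0$,

$$\sup_b\Pr[|Z-b|\le\varrho]\le C_n\,\varrho^n\int_{|\xi|\le1/\varrho}|\mathbb Ee^{i\xi\cdot Z}|\,d\xi .$$

Apply it to a sum of $k$ copies of $Y$, with $\varrho=2r\sqrt m$. We obtain

$$\Pr\big[|e_\pi(v+S_k)|_\infty\le r\big]\le C\Big(\frac r{\delta\sqrt k}\Big)^n\le CQ^{-20n}\le CP^{-4}.$$

Now take $2d$ independent copies of $v+S_k$. If all lie in $\mathcal G$, some probe satisfies $|e_\pi|_\infty\le r$ on all of them. A union bound over probes gives

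$$\Pr[v+S_k\in\mathcal G]^{2d}\le P^m\,(CP^{-4})^{2d}.$$

Since $m/(2d)\le1/4$, claim (b) follows. ∎

## 4. Lower bounds due to noise

A *move* is a step with $k\ge1$. Given the past, its $k$ is binomial conditioned to be positive. Given $k$, its increment has the law of $S_k$.

### A. The bound $\|w^{t^*}\|\gtrsim TR$

We show that the event $F=\{\|v^*\|<Q^{-331}R\}$ has vanishing probability. The vector $v^*$ is a nonzero integer combination of the $z_\mu$, so $\|v^*\|\ge\sigma$. We may therefore assume $R>Q^{328}$.

**A thin set.** Put $s=Q^{-41}$ and

$$\mathcal G=\Big\{v:\ \sum_\mu p_\mu|v\cdot z_\mu|\le3s\Big\}.$$

Take $v_1,\dots,v_{2d}\in\mathcal G$. By Markov's inequality, $\sum_i|v_i\cdot z_\mu|\le12ds$ on a set of $p$-mass at least $1/2$. By Eq. S2, this set has at least $\sigma^2R^2/4\ge d$ elements. So $\mathcal G$ is $12ds$-thin. In particular it is both $(\delta/\sqrt d)$-thin and 1-thin.

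**Three unlikely events.** Let $L=\lceil\log^2P\rceil$. Consider the first $\lfloor Q^{-331}R^2\rfloor$ moves, or all moves if there are fewer. There are at most $P^{1.3}$ of them. Each of the following events has vanishing probability among these moves.

*(E1) A move with $|A|\ge Q^{-330}R^2$ ends in $\mathcal G$.* By Lemma 2(a) and a union bound, the probability is at most $2d/Q$.

*(E2) A move with $k\ge Q^{120}$ ends in $\mathcal G$.* If $|A|\ge4d$, Lemma 2(b) with $r=1$ bounds the probability for one move by $P^{-3}$. If $|A|<4d$, then $k-1$ is stochastically dominated by a binomial variable of mean at most $4d$. So $\Pr[k\ge Q^{120}]\le P^{-3}$. The total is at most $P^{-1.7}$.

*(E3) $L$ consecutive moves all start and end in $\mathcal G$.* If $|A|\ge4d$, a move ends outside $\mathcal G$ with probability at least $1/2$, by Lemma 2(a). If $|A|<4d$, it has $k=1$ with probability at least $(1-4d/P)^P\ge e^{-8d}$. A single update from $v\in\mathcal G$ always leaves $\mathcal G$, because $|z_\nu\cdot z_\mu|\ge\psi_0>6s$ for all $\mu$. The probability of (E3) is thus at most $P^{1.3}e^{-cL}$.

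**Going backward from the end.** We show that $F$ implies one of these events. Define

$$h(v)=\sum_\mu p_\mu\,v\cdot z_\mu=\frac{v\cdot u_R}{R^2},\qquad \Phi(v)=\sum_\mu p_\mu\,(-v\cdot z_\mu)^+ .$$

Each update raises $h$ by at least $R^{-2}$. On $F$ we have $h(v^*)<Q^{-331}$. So the whole run has at most $Q^{-331}R^2$ moves, and $h\le s$ throughout. Since $\sum_\mu p_\mu|v\cdot z_\mu|=h(v)+2\Phi(v)$, every iterate with $\Phi\le s$ belongs to $\mathcal G$.

Consider a move from $v$ to $v'$. Only active indices contribute to $\Phi(v)$, and each margin changes by at most $k$. Hence

$$\Phi(v)\le\Phi(v')+k\,p(A(v)).$$

Assume that $F$ occurs but (E1) and (E2) do not. A move ending in $\mathcal G$ then has $k<Q^{120}$ and, by Eq. S2, $p(A)<Q^{-162}$. For such a move, $k\,p(A)\le Q^{-42}\le s/L$.

Now $\Phi(v^*)=0$. By induction on $j\le L$, the iterate $j$ moves before the end, if it exists, has $\Phi\le js/L$ and lies in $\mathcal G$. The first move of the run has $p(A)=1$, so it does not end in $\mathcal G$. The run therefore has more than $L$ moves, and its last $L$ moves realize (E3).

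Hence $\Pr[F]\to0$, which completes the proof of Eq. 4. ∎

### B. Proof of Eq. 5

Let $\bar k=BN/P\le N$. If $\bar k\le Q^{122}$, Eq. 5 follows from Eq. 4 and $R_N\le R$. Otherwise, put $r=Q^{-61}\sqrt{\bar k}\ge1$ and

$$\mathcal G=\Big\{v:\ |A(v)|\le\frac N{4d},\ \ \|v\|<\frac{rR_N}{2d}\Big\}.$$

This set is $r$-thin. Indeed, a sum $u$ of $2d$ of its elements has $\|u/r\|<R_N$, so $u\cdot z_\mu<r$ for more than $N$ indices. At most $N/2$ indices are active for one of the summands. At the remaining $N/2\ge d$ or more indices, the $2d$ margins are positive and add up to less than $r$.

Let $\tau\ge1$ be the first step at which $|A(v^\tau)|\le N/(4d)$. If $v^\tau\in\mathcal G$, the number of moves up to $\tau$ is at most $v^\tau\cdot u_R\le rR^2\le P^2$.

Each move made before $\tau$ starts with $|A|>N/(4d)\ge4d$. By Chernoff's bound, it has

$$k\ge\bar k/(8d)\ge Q^{120}r^2,$$

except with probability $e^{-\bar k/(32d)}\le P^{-3}$. By Lemma 2(b), it ends in $\mathcal G$ with probability at most $2P^{-3}$.

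A union bound over the first $P^2$ moves gives $\Pr[v^\tau\in\mathcal G]\le2/P$. Outside this event, $W\ge T\|v^\tau\|\ge TrR_N/(2d)$. This proves Eq. 5 and completes Theorem 1. ∎

## 5. Proof of Theorem 2

**Adding one example.** Let $e_j=(1-u_j\cdot z_{j+1})^+$, so that $\mathbb Ee_j^2=\mathcal L(j)$. The vector $u_j$ is the projection of the origin on a convex set containing $u_{j+1}$. Hence

$$\|u_{j+1}\|^2-\|u_j\|^2\ge\|u_{j+1}-u_j\|^2\ge e_j^2 .$$

Let $g$ be the component of $z_{j+1}$ orthogonal to $z_1,\dots,z_j$. Then $\|g\|^2\ge\lambda$ and $g\cdot u_j=0$. The vector $u_j+e_jg/\|g\|^2$ has margin at least 1 on the first $j+1$ examples. So $\|u_{j+1}\|^2-\|u_j\|^2\le e_j^2/\lambda$. Summing over $j$,

$$\sum_{j<P}e_j^2\le R^2\le\lambda^{-1}\sum_{j<P}e_j^2 .$$

Markov's inequality and Lemma 1(i) give $R^2\le Q^7\mathcal C$ with high probability. Also, $\mathcal C\le\mathbb ER^2$. It remains to exclude that this mean is carried by rare training sets.

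**Concentration.** Choose $r_0\ge1$ with $\Pr[R<r_0]\le1/P\le\Pr[R\le r_0]$, and let $\mathcal E=\{R\le r_0\}$. Talagrand's inequality (22) states that, for a sample $S$ with independent entries,

$$\Pr[\mathcal E]\,\Pr[d_c(S,\mathcal E)\ge t]\le e^{-t^2/4},\qquad d_c(S,\mathcal E)=\sup_{\alpha\ge0,\,|\alpha|\le1}\ \inf_{S'\in\mathcal E}\sum_{\mu:S_\mu\ne S'_\mu}\alpha_\mu .$$

Thus $d_c(S,\mathcal E)<Q$, except with probability $Pe^{-Q^2/4}$.

Suppose that $d_c(S,\mathcal E)<Q$ and $\lambda\ge\sigma^2$. Take $\alpha=p/|p|$, with the dual weights of $S$. Some $S'\in\mathcal E$ then differs from $S$ on a set $I$ with $p(I)\le Q|p|\le Q^4/R$.

Let $u'$ be the vector attaining $R$ for $S'$. On $S$, its margins are at least 1 outside $I$ and at least $-r_0$ on $I$. By Eq. S2,

$$\frac{r_0}R\ge\sum_\mu p_\mu\,u'\cdot z_\mu\ge1-(1+r_0)\frac{Q^4}R .$$

Hence $R\le3Q^4r_0$. On the remaining samples we use $R^2\le P/\lambda$ and Lemma 1. This gives

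$$\mathcal C\le\mathbb ER^2\le9Q^8r_0^2+P^{2.3}e^{-Q^2/4}+P^{-1}\le10\,Q^8r_0^2 .$$

Since $R\ge r_0$ with probability at least $1-1/P$, we obtain $R^2\gtrsim\mathcal C$. ∎

## 6. Proof of Theorem 3

We use Daniels' inequality (23). If $G_P$ is the empirical distribution function of $P$ independent draws from a distribution function $G$, then

$$\Pr\big[G_P(s)\le tG(s)\text{ for all }s\big]\ge1-1/t .$$

All statements about the training set below hold with high probability.

### A. Easy tasks

By Daniels' inequality, at most $QsP$ margins of $w^\star$ are at most $s$, for every $s\ge0$. So all are positive, and the $i$th smallest is at least $i/(QP)$. Summing over $i\le|A|$ gives $U\le2Q\|w^\star\|\lesssim1$.

Let $r=P^{1/3}$. The vector $rw^\star$ has at most $Qr^2$ margins below 1, all positive. Raising them to 1 with Eq. S1 gives $R\lesssim P^{1/3}$.

By Theorem 2, $\sqrt{\mathcal C}\lesssim P^{1/3}$, and so $B^*\approx\sqrt{\mathcal C}$. Eq. 4 now gives (a). Since $\eta\approx\sqrt{\mathcal C}\,TB/B^*$, it also gives Eq. 8.

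### B. Hard tasks

Let $r=P^{1/(2+q)}$, so that $Pr^{-q}=r^2$.

**Upper bound on $R$.** The first part of (H2) and Markov's inequality give $\sum_\mu((1-w_r\cdot z_\mu)^+)^2\le Qr^2$. By Eq. S1, there is a vector $u$ with

$$u\cdot z_\mu=\max\{1,\,w_r\cdot z_\mu\},\qquad \|u\|\lesssim r .$$

Hence $R\lesssim r$.

**Lower bound on $R_N$.** Fix a smooth function $\varphi:\mathbb R\to[0,1]$ equal to 1 on $(-\infty,1/2]$ and to 0 on $[1,\infty)$. Let $r'=r/\log^2P$. The predictors with $\|w\|\le r'$ have Rademacher complexity at most $r'/\sqrt P$. Theorem 1 of ref. 24 then implies that, with probability at least $1-1/P$, all of them satisfy

$$\mathbb E\,\varphi(yf(w,x))\le\frac2P\sum_\mu\varphi(w\cdot z_\mu)+C\,\frac{r'^2\log^3P+\log P}P .$$

Let $N=\lceil r^2/\log P\rceil$. If such a $w$ had at most $N$ margins below 1, the right side would be at most $Cr^{-q}/\log P$. But (H1), applied to $2w$, bounds the left side below by $cr^{-q}$. This is a contradiction, so $R\ge R_N\ge r'$.

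With Theorem 2, we have shown

$$R_N\approx R\approx\sqrt{\mathcal C}\approx P^{1/(2+q)}. \tag{S3}$$

So far we used only (H1) and the first part of (H2). The argument is valid for every $q\ge0$.

**Upper bound on $U$.** By the second part of (H2) and Daniels' inequality, at most $Qsr^2$ margins of $u$ are at most $s$, for every $s\ge1$. None is below 1. The $i$th smallest margin is thus at least $i/(Qr^2)$, and

$$U\le2Qr^2\|u\|/P\lesssim r^3/P .$$

Since $q\le1$, we have $P/r^2=r^q\le r$. Hence $B^*\approx P/r^2$, which proves (b).

Finally, $\eta U\lesssim Tr\,B/B^*$, so Eq. 4 gives the upper bound in Eq. 8. With the value of $N$ above, Eq. 5 gives $W\gtrsim Tr\sqrt{B/B^*}$. Together with Eq. 4, this is the lower bound. ∎

## 7. Proof of Corollary 4

**Label noise.** For every $w$, $\Pr[yf(w,x)<1]$ is at least the Bayes error. This is (H1) with $q=0$. The choice $w_r=0$ satisfies (H2).

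**Smooth boundaries.** Let $q=1+\chi$. Since the gradient of $f^\star$ does not vanish on its zero set, $\Pr[|f^\star|\le s]\le Cs^q$.

For $\chi\ge0$ the density is bounded and the task is easy. For $\chi<0$ we have $\rho(E)\le Cs^q+Cs^\chi\mathrm{vol}(E)$ for all $s>0$. Taking $s=\mathrm{vol}(E)$ gives the bound in Eq. 1 with $a=q$.

The vector $w_r=rw^\star/\|w^\star\|$ satisfies the first part of (H2) for every $q$, and the second part for $q\le1$. We now prove (H1) for every $q$.

Near one boundary point, choose a smooth bi-Lipschitz chart $x(s,\xi)$ in which $f^\star=s$ and $\xi$ ranges over a ball of $\mathbb R^{d-2}$. For small $\varepsilon$, draw $\xi$ uniformly, and draw $s$ independently with density proportional to $s^\chi$ on $(0,\varepsilon)$. The points $x_\pm=x(\pm s,\xi)$ have labels $\pm1$. Each has a law bounded by $C\varepsilon^{-q}\rho$.

Let $\Gamma=\phi(x_+)-\phi(x_-)$, and let $\Gamma'$ be an independent copy, built from $(s',\xi')$. The Taylor expansion of $\psi(1)=1$ around $u\in[0,1)$ has nonnegative terms. Hence $\psi'(u)\le(1-u)^{-1}$ and $\psi''(u)\le2(1-u)^{-2}$.

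For two points of the chart, $1-u=|x-x'|^2/4\ge c|\xi-\xi'|^2$. The mixed derivative of $\Theta$ in $s$ and $s'$ is therefore bounded by $C|\xi-\xi'|^{-4}$. Integrating it gives

$$|\Gamma\cdot\Gamma'|\le C\varepsilon^2|\xi-\xi'|^{-4}.$$

Since $d-2>8$, the mean of $|\xi-\xi'|^{-8}$ is finite. The operator norm of $\mathbb E[\Gamma\otimes\Gamma]$ is at most its Hilbert–Schmidt norm. So, for $\|w\|\le r$,

$$\mathbb E(w\cdot\Gamma)^2\le r^2\big(\mathbb E(\Gamma\cdot\Gamma')^2\big)^{1/2}\le Cr^2\varepsilon^2 .$$

Choose $\varepsilon=c/r$, with $c$ small enough for this to be at most 1. Then $w\cdot\Gamma<2$ with probability at least $3/4$. Since $w\cdot\Gamma$ is the sum of the margins at $x_+$ and $x_-$, one of them is then below 1. Therefore $\Pr[yf(w,x)<1]\ge c\varepsilon^q$, which is (H1).

Eq. S3 now gives $\sqrt{\mathcal C}\approx P^{1/(3+\chi)}$ for all $\chi>-1$. The value of $B^*$ follows from its definition. ∎
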